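# A short proof of the pointwise rates of Bayesian wavelet estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the pointwise risk bound of Abramovich, Angelini and De Canditiis (2007) for the posterior mean, posterior median and Bayes Factor wavelet estimators. The prior mixes a point mass at zero with a Gaussian density, and the signal lies in a Besov ball $B^s_{p,q}(M)$ with $s>1/p$. One elementary lemma handles all three estimators. The bound as printed fails in two cases, which we identify: in one its logarithmic factor is too small, and in the other the Bayes Factor series diverges. We prove it in every other case, and obtain the exact rate in the first exceptional one.

**Keywords** Bayes Factor · Besov spaces · Bounded shrinkage · Minimax rates · Pointwise risk · Posterior mean · Posterior median · Wavelets

## 1 Introduction

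Suppose that a periodic function $f$ in a Besov ball $B^s_{p,q}(M)$ is observed in Gaussian white noise,

$$
dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad t\in[0,1],\qquad \sigma=\sigma_0n^{-1/2}. \tag{1}
$$

Assume that $\nu=s-1/p$ is positive. The maximal risk of an estimator $f^*$ at a point $t_0$ is

$$
R_n(f^*,t_0)=\sup_{f\in B^s_{p,q}(M)}E\big(f^*(t_0)-f(t_0)\big)^2 .
$$

Abramovich et al. (1998) proposed a prior under which a wavelet coefficient on level $j$ is nonzero with probability of order $2^{-\beta j}$, and is then Gaussian with variance of order $2^{-\alpha j}$. The integrated risks of the resulting posterior mean, posterior median and Bayes Factor estimators were bounded by Abramovich et al. (2004). Johnstone and Silverman (2005) treated empirical Bayes rules with heavy-tailed priors. Pensky (2006) allowed more general priors and errors, and observed that the weights of Abramovich et al. (1998) can cost a logarithmic factor in the integrated risk.

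For the pointwise risk, Theorem 1 of Abramovich, Angelini and De Canditiis (2007) states that, for $\alpha>1$ and a wavelet of regularity $r>s$, all three estimators satisfy

$$
R_n(f^*,t_0)=O\big(\sqrt{\log n}\;n^{-(\alpha-1)/\alpha}\big)+O\big(n^{-2\nu/\alpha}\big). \tag{2}
$$

Their proof is the only one we know that covers all three. It takes from Abramovich et al. (2004) a separate risk inequality for each rule, the asymptotics of two sequences of thresholds, and an estimate of an expectation involving the posterior odds. It then sums over the levels once for each rule. Bochkina and Sapatinas (2006, 2009) studied pointwise risks of Bayes Factor estimators in regression with various error and prior distributions. We have seen only the abstracts of those two papers, and claim no priority for the rates of the Bayes Factor estimator.

The proof given here needs none of these earlier estimates. We bound the error of a coefficient for each value of the noise, directly from the formulas for the rules. The only further property of the noise we use is its finite fourth moment, and one summation serves all three estimators.

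The result is sharp enough to decide exactly when (2) is true. The printed statement fails in two cases:

- If $\beta>0$, $\alpha=2\nu+1$ and $\nu>1/2$, the factor $\sqrt{\log n}$ must be replaced by $(\log n)^{2\nu/(2\nu+1)}$.
- If $\beta=0$ and the prior probability of a nonzero coefficient is at least $1/2$, the series defining the Bayes Factor estimator diverges at $f=0$.

We prove (2) in all remaining cases.

Section 2 defines the prior and the estimators. Section 3 states the upper bound, and Sect. 4 deals with the two exceptions. The proofs are in the Appendix.

## 2 The model

### 2.1 The prior

Let $\varphi$ and $\psi$ be a compactly supported orthonormal scaling function and mother wavelet of regularity $r>s$. Write $\varphi_{jk}$ and $\psi_{jk}$ for their periodized, normalized dilates and translates. Since $\varphi_{00}\equiv1$, the wavelet expansion of $f$ is

$$
f(t)=w_{-10}+\sum_{j\ge0}\sum_{k=0}^{2^j-1}w_{jk}\psi_{jk}(t). \tag{3}
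$$

The Besov norm is equivalent to $|w_{-10}|$ plus the $\ell^q$ norm of the sequence $2^{j(\nu+1/2)}\|w_{j\cdot}\|_{\ell^p}$, $j\ge0$ (Meyer, 1992). By compact support, at most a fixed number $L$ of the $\psi_{jk}$ on a given level are nonzero at any point, and likewise for the $\varphi_{jk}$. Hence, uniformly in $f\in B^s_{p,q}(M)$ and $t$,

$$
|w_{jk}|\le C2^{-j(\nu+1/2)},\qquad \sum_k|\psi_{jk}(t)|\le C2^{j/2}. \tag{4}
$$

In particular, (3) converges uniformly, and we identify $f$ with its sum.

Under the prior, the coefficients with $j\ge0$ are independent, and

$$
w_{jk}\sim\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta(0),\qquad
\tau_j^2=c_12^{-\alpha j},\qquad \pi_j=\min(1,c_22^{-\beta j}), \tag{5}
$$

where $\alpha,\beta\ge0$ and $c_1,c_2>0$. The prior serves only to define the estimators. All risks are computed under (1) with $f$ fixed.

### 2.2 Bayesian wavelet estimators

The observed coefficients are $Y_{jk}=w_{jk}+\sigma Z_{jk}$, with independent standard normal $Z_{jk}$. Put

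$$
b_j=\frac{\tau_j^2}{\sigma^2+\tau_j^2},\qquad
A_j=\frac{1-\pi_j}{\pi_j}\sqrt{1+\frac{\tau_j^2}{\sigma^2}},\qquad
\eta_{jk}=A_j\exp\Big(-\frac{b_jY_{jk}^2}{2\sigma^2}\Big). \tag{6}
$$

We drop the indices when discussing a single coefficient. By Bayes' formula, the posterior gives weight $\eta/(1+\eta)$ to zero and the remaining weight to $N(bY,b\sigma^2)$. The posterior mean, the posterior median (Abramovich et al., 1998) and the Bayes Factor rule (Vidakovic, 1998) are, respectively,

$$
\hat w=\frac{bY}{1+\eta}, \tag{7}
$$

$$
\tilde w=\operatorname{sign}(Y)\Big(b|Y|-\sigma\sqrt b\;\Phi^{-1}\Big(\frac{1+\min(\eta,1)}2\Big)\Big)_+, \tag{8}
$$

$$
\check w=Y\,I(\eta<1). \tag{9}
$$

Here $\Phi$ is the standard normal distribution function and $\Phi^{-1}(1)=\infty$. Each rule is odd in $Y$ and lies between $0$ and $Y$. The first two lie between $0$ and $bY$.

Using these rules in (3), with $Y_{-10}$ for the constant term, defines $\hat f$, $\tilde f$ and $\check f$.

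## 3 Main results

**Theorem 1** *Let $1\le p,q\le\infty$, $1/p<s<r$, $\alpha>1$ and $\beta\ge0$, and put $\nu=s-1/p$. Let $f^*$ be one of $\hat f$, $\tilde f$, $\check f$. If $f^*=\check f$ and $\beta=0$, assume also that $c_2<1/2$. Then, uniformly in $t_0\in[0,1]$,*

$$
R_n(f^*,t_0)=O\bigg(n^{-(\alpha-1)/\alpha}+n^{-2\nu/\alpha}+\Big(\frac{\beta\log n}{n}\Big)^{2\nu/(2\nu+1)}\bigg). \tag{10}
$$

The last term vanishes when $\beta=0$. It is negligible when $\alpha\ne2\nu+1$, because one of $(\alpha-1)/\alpha$ and $2\nu/\alpha$ is then smaller than $2\nu/(2\nu+1)$. When $\alpha=2\nu+1$, the three exponents coincide. This gives the following.

**Corollary 1** *Under the assumptions of Theorem 1,*

$$
R_n(f^*,t_0)=
\begin{cases}
O\big(n^{-(\alpha-1)/\alpha}+n^{-2\nu/\alpha}\big), & \beta=0\ \text{ or }\ \alpha\ne2\nu+1,\\[3pt]
O\big((\log n/n)^{2\nu/(2\nu+1)}\big), & \beta>0\ \text{ and }\ \alpha=2\nu+1.
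\end{cases}
$$

*In particular, (2) holds unless $\beta>0$, $\alpha=2\nu+1$ and $\nu>1/2$. With $\log n$ in place of $\sqrt{\log n}$, it holds in that case too.*

The pointwise minimax rate over $B^s_{p,q}(M)$ is $n^{-2\nu/(2\nu+1)}$ (Cai, 2003). Thus, for $\alpha=2\nu+1$, the estimators of Theorem 1 attain it exactly when $\beta=0$, and up to a logarithmic factor when $\beta>0$.

## 4 The exceptional cases

Both the last term of (10) and the condition on $c_2$ are necessary. The next result shows this, and is not used in the proof of Theorem 1.

**Proposition 1** *Let $1\le p,q\le\infty$, $1/p<s<r$, $\alpha>1$ and $t_0\in[0,1]$.*

*(a) If $\beta>0$, there is $c>0$ such that each of the three estimators satisfies, for all large $n$,*

$$
R_n(f^*,t_0)\ge c\,(\log n/n)^{2\nu/(2\nu+1)}.
$$

*(b) If $\beta=0$, $c_2\ge1/2$ and $f=0$, then for every $n$ the series defining $\check f(t_0)$ diverges almost surely.*

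By (a), the second rate in Corollary 1 is exact. Since $2\nu/(2\nu+1)>1/2$ for $\nu>1/2$, the bound (2) is false in the case excluded by the corollary. By (b), it also fails in the case excluded by the theorem. Theorem 1 therefore implies (2) for every choice of parameters for which (2) is true.

The first discrepancy appears to be a slip in squaring. The proof in Abramovich et al. (2007) bounds the *root* mean squared error by $O(\sqrt{\log n}\,n^{-(\alpha-1)/(2\alpha)})+O(n^{-\nu/\alpha})$. This corresponds to (2) with the factor $\log n$, which is also contained in Corollary 1. The slip does not affect their conclusion that the estimators are minimax up to a logarithmic factor.

## Appendix: Proofs

Write $\|X\|=(EX^2)^{1/2}$. The letters $C$ and $c$ denote positive constants that may vary between occurrences but do not depend on $n$, $j$, $k$, $t_0$ or $f\in B^s_{p,q}(M)$.

### Proof of Theorem 1

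We first consider one coefficient. Inequality (11) below is a version of the bounded shrinkage property used by Johnstone and Silverman (2005), with an extra linear term due to the Gaussian prior.

**Lemma 1** *Let $Y=w+\sigma Z$ with $Z\sim N(0,1)$, and let $w^*$ be any of the rules (7)–(9).*

*(a) If $\tau\ge\sigma$, then $\|w^*-w\|\le2\lambda+(1-b)|w|$, where $\lambda=\sigma\sqrt{8\log(2+A)}$.*

*(b) We have $\|w^*-w\|\le C\big(|w|+\min(\sigma,\tau)\big)$. For the rule (9) we assume here that $\pi\le\pi_*<1/2$, and $C$ depends on $\pi_*$.*

*Proof* (a) Note that $b\ge1/2$ and $\lambda\ge2\sigma$. We claim that

$$
|w^*-Y|\le\lambda+(1-b)|Y|. \tag{11}
$$

For $|Y|\le\lambda$ this holds because $w^*$ lies between $0$ and $Y$. For $|Y|>\lambda$ we have $e^{-Y^2/(8\sigma^2)}<1/(2+A)$, so

$$
\eta\le Ae^{-Y^2/(4\sigma^2)}\le e^{-Y^2/(8\sigma^2)}\le\tfrac12 .
$$

Since $xe^{-x^2/8}\le2$ for all $x$, formulas (7)–(9) give

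$$
|\hat w-bY|\le\eta|Y|\le2\sigma,\qquad
|\tilde w-bY|\le\sigma\,\Phi^{-1}(3/4)\le\sigma,\qquad
\check w=Y.
$$

This proves (11). Hence $|w^*-w|\le\lambda+(1-b)|w|+2\sigma|Z|$, and (a) follows on taking norms.

(b) The mean and the median satisfy $|w^*|\le b|Y|\le\sqrt b\,|Y|$. The Bayes Factor rule has error $|w|$ unless $\eta<1$. If $\eta<1$, then $bY^2>2\sigma^2\log A\ge c\sigma^2$, because $A\ge(1-\pi_*)/\pi_*>1$. Its error is then $\sigma|Z|\le C\sqrt b\,|Y||Z|$. So all three rules satisfy

$$
|w^*-w|\le|w|+C(1+|Z|)\sqrt b\,|Y| .
$$

Finally, $\sqrt b\,|Y|\le|w|+\min(\sigma,\tau)|Z|$ and $EZ^4<\infty$. ∎

It remains to sum over the levels. As in Abramovich et al. (2007), we do so with Minkowski's inequality and (4).

Let $n$ be large, let $J$ be the last level with $\tau_J\ge\sigma$, and put $\mu=\min(\nu,(\alpha-1)/2)$. Then $2^J\asymp n^{1/\alpha}$ and $\sigma2^{J/2}\le C2^{-\mu J}$. For $j\le J$ we have $\tau_j/\sigma\asymp2^{\alpha(J-j)/2}$ and $1/\pi_j\le C2^{\beta J}$, so (6) yields

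$$
\lambda_j\le C\sigma\big(\sqrt{\beta J}+\sqrt{J-j+1}\big),\qquad 1-b_j\le C2^{-\alpha(J-j)} .
$$

Let $m\le J$ be an integer tending to infinity with $n$. Apply Lemma 1(a) for $j\le m$ and Lemma 1(b) for $j>m$. The latter is allowed for $\check f$, since our assumptions give $\lim_j\pi_j<1/2$. We obtain

$$
\begin{aligned}
\|f^*(t_0)-f(t_0)\|
&\le\sigma+C\sum_{j\ge0}2^{j/2}\max_k\|w^*_{jk}-w_{jk}\|\\
&\le C\sum_{j\le m}\Big\{\sigma2^{j/2}\big(\sqrt{\beta J}+\sqrt{J-j+1}\big)+2^{-\alpha(J-j)}2^{-\mu j}\Big\}\\
&\qquad+C\sum_{j>m}\Big\{2^{-\nu j}+2^{j/2}\min(\sigma,\tau_j)\Big\}\\
&\le C\Big(\sigma\sqrt{\beta J}\,2^{m/2}+2^{-\nu m}+2^{-\mu J}\Big).
\end{aligned} \tag{12}
$$

The last step sums geometric series. It uses $\sum_{i\ge0}2^{-i/2}\sqrt{i+1}<\infty$ and $\mu<\alpha$. It also uses $\alpha>1$, which makes $2^{j/2}\min(\sigma,\tau_j)$ decay geometrically on both sides of $J$, with sum $O(\sigma2^{J/2})$.

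Since $2^{-2\mu J}\asymp n^{-(\alpha-1)/\alpha}+n^{-2\nu/\alpha}$, the choice $m=J$ proves (10) for $\beta=0$. For $\beta>0$, take $m=\min(J,j_n)$, where $j_n$ is an integer with

$$
2^{j_n}\asymp(n/\log n)^{1/(2\nu+1)}. \tag{13}
$$

Then $\sigma\sqrt J\,2^{m/2}\le C2^{-\nu j_n}$ and $2^{-\nu m}\le2^{-\nu j_n}+2^{-\mu J}$. Squaring (12) gives (10). ∎

### Proof of Proposition 1

We first show that, for some fixed $d$, any $d$ consecutive levels contain a pair $(j,k)$ with

$$
|\psi_{jk}(t_0)|\ge c2^{j/2}. \tag{14}
$$

Put $K_j=\sum_k\varphi_{jk}(t_0)^2$. The integer translates of $\varphi$ sum to one, so $\sum_k\varphi_{jk}(t_0)=2^{j/2}$. At most $L$ terms are nonzero, and therefore $2^j/L\le K_j\le C2^j$. The families $\{\varphi_{j+1,k}\}_k$ and $\{\varphi_{jk},\psi_{jk}\}_k$ are orthonormal bases of the same space, so

$$
K_{j+1}-K_j=\sum_k\psi_{jk}(t_0)^2 .
$$

For a large fixed $d$, we have $K_{i+d}-K_i\ge2^i$ for all $i$. This difference is a sum of at most $dL$ nonzero terms $\psi_{jk}(t_0)^2$ with $i\le j<i+d$, which proves (14).

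(a) Choose $(j,k)$ satisfying (14) with $j_n\le j<j_n+d$, where $j_n$ is as in (13). Take

$$
f=w\psi_{jk},\qquad w=\varepsilon\sigma\sqrt{\log n}.
$$

Since $2^{-j(\nu+1/2)}\asymp\sqrt{\log n/n}$, this function lies in $B^s_{p,q}(M)$ for a small fixed $\varepsilon>0$. Put $\kappa=\beta/(4\nu+2)$ and require also that $2\varepsilon^2<\kappa$. For large $n$ we have $A_j\ge\pi_j^{-1}-1\ge n^\kappa$.

The event $|Y_{jk}|\le2w$ has probability tending to one. On it, $\eta_{jk}\ge n^{\kappa-2\varepsilon^2}\ge3$ for large $n$, so $\tilde w_{jk}=\check w_{jk}=0$ and $|\hat w_{jk}|\le w/2$. Hence $E(w^*_{jk}-w)^2\ge w^2/8$ for large $n$.

The remaining terms of $f^*(t_0)$ are independent of $Y_{jk}$. They have mean zero because the rules are odd, and their sum converges in $L^2$ by Lemma 1(b). Consequently

$$
E\big(f^*(t_0)-f(t_0)\big)^2\ge\frac{w^2}{8}\,\psi_{jk}(t_0)^2\ge c\,2^j\,\frac{\log n}{n}\ge c\Big(\frac{\log n}{n}\Big)^{2\nu/(2\nu+1)}.
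$$

(b) Here $\pi_j\ge1/2$, so $A_j\le(1+\tau_j^2/\sigma^2)^{1/2}\le e^{\tau_j^2/(2\sigma^2)}$. By (6), $\eta_{jk}<1$ whenever $Y_{jk}^2>\sigma^2+\tau_j^2$. In particular, $\check w_{jk}=Y_{jk}$ on the event $Y_{jk}^2>\sigma^2+c_1$. For $f=0$, this event has a probability $\rho>0$ that does not depend on $(j,k)$.

Each level sum $S_j=\sum_k\check w_{jk}\psi_{jk}(t_0)$ consists of independent symmetric terms. On each of the infinitely many levels containing a pair that satisfies (14), it follows that

$$
P\big(|S_j|\ge c\sigma2^{j/2}\big)\ge\rho/2 .
$$

The $S_j$ are independent, so by the second Borel–Cantelli lemma they are almost surely unbounded. Thus $\sum_jS_j$ diverges almost surely. ∎
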